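\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title{Multi-step Risk-sensitive Inverse Reinforcement Learning\\ via Duality Certificates, and Its Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-step risk-sensitive Inverse Reinforcement Learning (IRL), an expert plans over a scenario tree using an unknown cost and an unknown coherent risk measure, and the learner sees only the first action of each plan. The non-parametric guarantees of Singh et al.\ cover a single decision period and do not extend to this setting. We determine how quickly a polynomial-time learner can come to match such an expert. Suppose there are $L\ge3$ disturbance modes, $T\ge2$ stages of look-ahead, and $k$ choices at each unobserved stage. The best regret over $D$ demonstrations is $D^{1-\Theta(1/S)}$, where $S=k^{T-1}L^T$ and the constants are absolute. A convex unobserved stage of any dimension counts as a single choice. The algorithm combines small duality certificates, and its regret is logarithmic for polytopic risk measures. The lower bound assumes the security of Goldreich's pseudorandom generator. With unlimited computation, by contrast, the exponent need not depend on $T$ or $k$. Finally, for general non-convex unobserved stages, any polynomial rate would yield an efficient learner for DNF formulas, already with three modes, two stages and a known cost. For Boltzmann experts it would break learning parity with noise.
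\end{abstract}

\section{Introduction}

A robot that watches a human drive sees a small part of each decision. The driver considers what the car ahead might do, prepares a response to each possibility, and carries out the first step of this plan. The rest is never executed, although it determines whether the first step was cautious or reckless. Inverse Reinforcement Learning (IRL) has to work from these first steps.

\citet{Singh} model such an expert as minimizing an unknown \emph{coherent risk measure} (CRM), that is, a worst-case expectation over a convex set of distributions called the risk envelope. For a single decision period they prune the envelope using optimality conditions. They prove that, for strictly convex costs, the result reproduces the expert in the limit, with no parametric form assumed. For an expert who looks several stages ahead, they find that the unobserved plans make this approach intractable. They turn to a semi-parametric likelihood, optimized locally, and give up the guarantees. This leaves a basic question: can a general CRM be learned efficiently from a multi-step expert, and at what rate?

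The difficulty is computational. With $L$ disturbance modes, one can list all envelopes to accuracy $\epsilon$ and test them against the data, but the list has $\exp(\Theta(\epsilon^{-(L-2)/2}))$ entries. Our starting point is that no single decision depends on the whole envelope. If the unobserved stages are convex, or have few choices, then a few points per node of the tree suffice to prove that an action is suboptimal. There are only polynomially many such proofs, and the learner can find out which ones to trust.

\emph{Statement of contributions:} Let $T$ be the look-ahead and $k$ the number of choices at each unobserved stage, with $k=1$ when these stages are convex. Put $S=k^{T-1}L^T$. First, we give a non-parametric algorithm for an unknown cost and an arbitrary unknown CRM (Theorem~\ref{thm:upper}). For fixed $S$ and a fixed number of cost weights, it runs in polynomial time and has regret $O(D^{1-1/(3S+1)}\log D)$ over $D$ demonstrations. Its regret is $O(\log D)$ if the envelope is a polytope. Second, we show that the exponent is optimal up to an absolute constant: if Goldreich's generator is secure, no polynomial-time learner has regret $O(D^{1-\gamma})$ with $\gamma>K/S$ (Theorem~\ref{thm:main}). Exhaustive search attains $O(D^{1-2/L})$ for all $T$ and $k$, so the gap between the two exponents grows exponentially with the look-ahead. Third, we show that one non-convex unobserved control rules out every polynomial rate, unless DNF formulas are efficiently learnable (Theorem~\ref{thm:dnf}). Fourth, we prove a corresponding result for the Boltzmann model of \citet{Singh}, assuming that learning parity with noise is hard (Theorem~\ref{thm:lpn}).

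\emph{Related Work:} \citet{Majumdar} reduce the case of one branching event to the static problem. \citet{Li} fits convex risk functions non-parametrically to static decisions. Other approaches use parametric models of risk \citep{Ratliff}, interactive questions \citep{Cheng}, or distortion riskmetrics \citep{Liu}. For linear objectives and fully observed decisions, online inverse optimization \citep{Barmann} now has regret bounds independent of the number of rounds \citep{Dewasurendra,Cai,Sakaue,Gupta}. Those methods do not apply to a nested risk, which is nonlinear in an infinite-dimensional unknown. \citet{Joshi} learn any finite reward class from demonstrations, by a method related to that of \citet{Syed}. \citet{Dewasurendra} treats infinite classes by enumerating covers, which takes exponential time here. To our knowledge, neither a polynomial-time guarantee nor a computational lower bound was known for the non-parametric multi-step problem.

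We borrow several tools. Our weight update is a real-valued form of that of \citet{Joshi}. We apply it to rules that may abstain, as in \citet{Freund}, and analyze it with a product of weights, as in \citet{Littlestone}. Storing bits in the boundary of a convex set is classical \citep{Bronshtein}, and a related construction shows that max-min preferences have infinite VC dimension \citep{Basu}. Our use of local generators follows \citet{Daniely}. The new ingredients are the certificates, and a construction in which many different experts give identical demonstrations, so that the learner must satisfy all of them.

\section{Problem Formulation}

\subsection{Dynamics}

Fix $L\ge3$ and $T\ge2$, and write $[L]=\{1,\dots,L\}$. From a state $x$, the expert plans over stages $t=0,\dots,T-1$. At stage $t$ a control $u_t$ is chosen from a compact set $\U_t$, and then a disturbance $w_t\in[L]$ is revealed. The dynamics are known, so we absorb them into the total cost
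\[
C_c(x,u_0,w_0,\dots,u_{T-1},w_{T-1})\in[0,1].
\]
This cost is continuous in the controls. It is known up to a vector $c$ in the probability simplex $\Delta^H$, and $|C_c-C_{c'}|\le\|c-c'\|_1$. Weighted sums of bounded features have this form. So does the prepare--react model of \citet{Singh}: merge each react segment with the next prepare segment, and minimize over the last react segment inside the cost.

\subsection{Model of the Expert}

The expert has an unknown nonempty compact convex envelope $\Pp\subseteq\Delta^L$, which defines the CRM $\rho(g)=\max_{v\in\Pp}v^\top g$ on $\RR^L$ \citep{Artzner}. This map is monotone, and it is translation invariant in the sense that $\rho(g+\lambda\one)=\rho(g)+\lambda$. Write $\rho_w$ for $\rho$ applied to a vector indexed by $w$. Risk is composed over stages \citep{Ruszczynski}, so the value of a first action is
\begin{equation}\label{eq:Q}
Q_x(u_0)=\rho_{w_0}\,\min_{u_1}\,\rho_{w_1}\cdots\min_{u_{T-1}}\,\rho_{w_{T-1}}\,C_c ,
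\qquad V_x=\min_{u_0}Q_x(u_0).
\end{equation}
The expert executes a minimizer $u_0$ and then plans again. The controls $u_1,\dots,u_{T-1}$ are \emph{hidden}.

\begin{definition}[Library and Convex Problems]
In a \emph{library problem}, $\U_0$ is finite and each hidden control has $k$ possible values. In a \emph{convex problem}, the sets $\U_1,\dots,\U_{T-1}$ are convex, every $C_c$ is jointly convex in the hidden controls, and we put $k=1$. In this case either $\U_0$ is finite, or it is convex and every $C_c$ is jointly convex in all controls. The \emph{tree size} is $S=k^{T-1}L^T$.
\end{definition}

Each application of $\rho_{w_t}$ in \eqref{eq:Q} has a \emph{site}. In a library problem the site is the history $(w_0,u_1,\dots,w_{t-1},u_t)$. In a convex problem it is $(w_0,\dots,w_{t-1})$. The number of sites is
\begin{equation}\label{eq:B}
B=\sum_{t=0}^{T-1}(kL)^t,\qquad\text{and}\qquad 2LB\le3S .
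\end{equation}

\emph{Goal:} In each round $d=1,\dots,D$, the learner sees a state $x^d$, proposes $\hat u^d\in\U_0$, and then sees the expert's action $u^{*,d}$. It knows $D$ and never observes a risk value. The states are arbitrary, so they may lie along the expert's trajectory. The learner seeks to minimize the regret
\[
\Reg(D)=\sum_{d=1}^D\big(Q_{x^d}(\hat u^d)-V_{x^d}\big).
\]

\begin{definition}[Optimal Exponent]
Fix $L,T,k,H$ and one of the two problem classes. A learner, possibly randomized, is \emph{efficient} if its time per round is polynomial in $D$ and in the description length of the current planning problem. The degree may depend on $L,T,k,H$. Let $\gamma^*$ be the supremum of those $\gamma\in[0,1]$ for which an efficient learner has expected regret $O(D^{1-\gamma})$, uniformly over problems, experts and state sequences.
\end{definition}

As usual, we assume that costs can be evaluated, and convex programs built from them solved to accuracy $1/D$, in polynomial time.

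\section{Risk-sensitive IRL: Certificate-Based Inference}

\subsection{Example: Failure of Outer Approximation}

The single-period algorithm of \citet{Singh} plans with an envelope known to contain $\Pp$. No method of this kind can work in general when $T=2$. Suppose action $0$ costs $1$ if $w_0\ne w_1$ and nothing otherwise, while action $1$ costs $1/2$. Consider the singleton envelopes $\{(0.9,0.1,0)\}$ and $\{(0.1,0.9,0)\}$. Both give action $0$ the value $0.18$, so both experts always choose it. Any envelope containing the two points gives action $0$ a value of at least $0.9$, and therefore selects action $1$. We will maintain partial descriptions of $\rho$ instead of an envelope.

\subsection{Certificates}

Let $\A=\{a\in[-1,1]^L:\rho(a)\le0\}$. A \emph{cell} is the convex hull of at most $L+1$ points. For cells $F\subseteq\Delta^L$ and $F'\subseteq[-1,1]^L$, define
\[
\rho_F^-(g)=\max_{v\in F}v^\top g,\qquad
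\rho_{F'}^+(g)=\min_{a\in F'}\max_j\,(g_j-a_j).
\]
Both maps are convex, monotone and translation invariant. If $F\subseteq\Pp$, then $\rho^-_F\le\rho$. If $F'\subseteq\A$, then $\rho^+_{F'}\ge\rho$, because $\rho(g)\le\rho(a)+\max_j(g_j-a_j)$.

Let $\kappa(\delta)$ be the least integer such that $\Pp$ contains at most $\kappa(\delta)$ cells whose union is $\delta$-dense in $\Pp$ for the $\ell_1$ norm, and the same holds for $\A$ with the $\ell_\infty$ norm. Using single points as cells, the standard volume bound gives
\begin{equation}\label{eq:kappa}
\kappa(\delta)\le(3/\delta)^L\qquad(0<\delta\le1).
\end{equation}
If $\Pp$ is a polytope with $N$ vertices, then
\begin{equation}\label{eq:kappa0}
\kappa(0)\le(N+2L)^L .
\end{equation}
Indeed, $N^L$ cells cover $\Pp$ by Carath\'eodory's theorem. The set $\A$ is an $L$-dimensional polytope with at most $N+2L$ facets. Its barycentric subdivision has one simplex per complete flag of faces, and each flag arises by intersecting $L$ facets in turn.

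Put $\epsilon=1/D$. Grid $\Delta^L$, $[-1,1]^L$ and $\Delta^H$ with coordinate spacings $\epsilon/L$, $\epsilon$ and $\epsilon/H$. Every point is then within $\epsilon$ of a grid point, in the $\ell_1$, $\ell_\infty$ and $\ell_1$ norms respectively. A \emph{grid cell} is a cell spanned by grid points.

\begin{definition}[Certificate]
A \emph{certificate} is a triple $i=(c',\theta^-,\theta^+)$. Here $c'$ is a grid point of $\Delta^H$, $\theta^-$ assigns to each site a map $\rho^-_F$, and $\theta^+$ assigns to each site a map $\rho^+_{F'}$, where $F$ and $F'$ are grid cells.
\end{definition}

The set $\I$ of certificates satisfies $|\I|\le(HD+1)^H(LD+1)^{2L(L+1)B}$. Let $Q^{\theta,c'}_x$ be the result of \eqref{eq:Q} with $c'$ in place of $c$ and with $\theta_\nu$ in place of $\rho$ at each site $\nu$. The \emph{score} of a first action $u$ under certificate $i$ is
\begin{equation}\label{eq:score}
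\ell_i(x,u)=\Big[\,Q_x^{\theta^-,c'}(u)-\big[\min_{u'}Q_x^{\theta^+,c'}(u')\big]_+-2(T+1)\epsilon\,\Big]_+\in[0,1].
\end{equation}
It is the amount by which the certificate claims that $u$ is suboptimal. A certificate supplies only one cell per site, although a site of a convex problem is reached by a continuum of control histories. The next lemma shows why this suffices.

\begin{lemma}[Linearization]\label{lem:linear}
In a library or convex problem, fix $x$ and $u_0$. There are vectors $v_\nu\in\Pp$, one per site, such that the maps $\theta_\nu(g)=v_\nu^\top g$ satisfy $Q_x^{\theta,c}(u_0)=Q_x(u_0)$.
\end{lemma}
\begin{proof}
In a library problem, $\rho$ is applied to exactly one vector at each site. Take $v_\nu$ to be a maximizer for that vector.

In a convex problem, a plan $\pi$ assigns a hidden control to each disturbance history. Plans form a compact convex set. Let $\mathcal M$ be the set of laws on $[L]^T$ of the form $q(w)=\prod_t v_{(w_0,\dots,w_{t-1})}(w_t)$ with all $v_\nu\in\Pp$. Backward induction gives $Q_x(u_0)=\min_\pi\max_{q\in\mathcal M}\EE_q[C_c]$.

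A law belongs to $\mathcal M$ exactly when, at every history, the masses of its $L$ extensions form a vector in the cone generated by $\Pp$. Hence $\mathcal M$ is compact and convex. The objective is continuous, convex in $\pi$ and linear in $q$. The minimax theorem \citep{Sion} therefore gives $q^*\in\mathcal M$ with $\min_\pi\EE_{q^*}[C_c]=Q_x(u_0)$. Take the vectors $v_\nu$ that define $q^*$. By backward induction again, this minimum is $Q_x^{\theta,c}(u_0)$.
\end{proof}

Call $\G\subseteq\I$ \emph{sound} if $\ell_i(x,u^*)=0$ for all $i\in\G$, all $x$, and all minimizers $u^*$ of $Q_x$. Call it \emph{$\sigma$-complete} if, for all $x$ and $u$, some $i\in\G$ has $\ell_i(x,u)\ge Q_x(u)-V_x-\sigma$.

\begin{lemma}[Soundness and Completeness]\label{lem:cert}
For every expert and every $\delta\ge0$ with $\kappa(\delta)<\infty$, there is a sound and $\big(2T\delta+4(T+1)\epsilon\big)$-complete set $\G$ with $|\G|\le\kappa(\delta)^{2B}$.
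\end{lemma}
\begin{proof}
We use the following comparison. Let $\theta$ and $\theta'$ consist of monotone, translation-invariant maps, where each $\theta'_\nu$ sends $[0,1]^L$ into $[0,1]$. If $\theta_\nu\le\theta'_\nu+\lambda$ on $[0,1]^L$ at every site, then backward induction gives
\begin{equation}\label{eq:compare}
Q_x^{\theta,c'}\le Q_x^{\theta',c}+T\lambda+\|c-c'\|_1 .
\end{equation}
Likewise, $\theta_\nu\ge\theta'_\nu-\lambda$ implies $Q_x^{\theta,c'}\ge Q_x^{\theta',c}-T\lambda-\|c-c'\|_1$.

Take the two families of cells that define $\kappa(\delta)$ and round their spanning points to the grids. Round $c$ to a grid point $c'$. Let $\G$ consist of the certificates that use $c'$, rounded cells of $\Pp$ in $\theta^-$, and rounded cells of $\A$ in $\theta^+$. Then $|\G|\le\kappa(\delta)^{2B}$.

\emph{Soundness.} On $[0,1]^L$, the rounded cells satisfy $\rho^-_F\le\rho+\epsilon$ and $\rho^+_{F'}\ge\rho-\epsilon$. By \eqref{eq:compare}, $Q_x^{\theta^-,c'}(u^*)\le V_x+(T+1)\epsilon$ and $\min Q_x^{\theta^+,c'}\ge V_x-(T+1)\epsilon$. So the score of $u^*$ is zero.

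\emph{Completeness.} Fix $x$ and $u$, and put $\lambda=\delta+\epsilon$. Apply Lemma~\ref{lem:linear} to $u$. At each site choose a rounded cell $F$ within $\lambda$ of $v_\nu$. Then $\rho^-_F(g)\ge v_\nu^\top g-\lambda$ on $[0,1]^L$, and the comparison gives
\[
Q_x^{\theta^-,c'}(u)\ge Q_x(u)-T\lambda-\epsilon .
\]
Next take an optimal first action, followed by a plan that attains every minimum it meets in \eqref{eq:Q}. This plan reaches each site along at most one history. At a reached site, let $g\in[0,1]^L$ be the vector to which $\rho$ is applied. Since $g-\rho(g)\one\in\A$, some rounded cell $F'$ is within $\lambda$ of this point, and so $\rho^+_{F'}(g)\le\rho(g)+\lambda$. Assign this cell to the site, and assign arbitrary rounded cells to the other sites. Backward induction along the plan gives
\[
\min_{u'}Q_x^{\theta^+,c'}(u')\le V_x+T\lambda+\epsilon .
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Substituting both displays into \eqref{eq:score} proves completeness.
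\end{proof}

\subsection{Algorithm and Guarantee}

The learner does not know which certificates are sound, and it cannot tell whether its own action was good. Algorithm~\ref{alg} rewards a certificate for objecting to the learner and penalizes it for objecting to the expert.

\begin{algorithm}[h]
\caption{Sequential Certificate Weighting}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W_i=1$ for all $i\in\I$
\FOR{$d=1,\dots,D$}
\STATE Propose $\hat u^d\in\argmin_{u\in\U_0}\sum_iW_i\,\ell_i(x^d,u)$ and observe $u^{*,d}$
\STATE Update $W_i\leftarrow W_i\big(1+\ell_i(x^d,\hat u^d)-\ell_i(x^d,u^{*,d})\big)$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Weight Bound]\label{lem:weights}
Run Algorithm~\ref{alg} with any finite family $\I$ of continuous scores in $[0,1]$. If $\G\subseteq\I$ is sound and $\sigma$-complete, then $\Reg(D)\le\sigma D+|\G|\log_2|\I|$.
\end{lemma}
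\begin{proof}
Weights stay nonnegative. By the choice of $\hat u^d$, their sum never increases, so each is at most $|\I|$. By soundness, no weight in $\G$ ever decreases. Since $1+z\ge2^z$ on $[0,1]$, round $d$ increases $\sum_{i\in\G}\log_2W_i$ by at least
\[
\max_{i\in\G}\ell_i(x^d,\hat u^d)\ge Q_{x^d}(\hat u^d)-V_{x^d}-\sigma .
\]
This sum of logarithms starts at zero and ends at no more than $|\G|\log_2|\I|$.
\end{proof}

\begin{theorem}[Certificate-Based Inference]\label{thm:upper}
Algorithm~\ref{alg} is efficient for library and convex problems. For every $c$, every $\Pp$ and every state sequence,
\[
\Reg(D)\le(6T+\log_2|\I|)\,D^{1-1/(3S+1)}+4(T+1),
\]
where $\log_2|\I|=O\big((H+LS)\log(HLD)\big)$. If $\Pp$ is a polytope with $N$ vertices, then the same algorithm, without knowing $N$, satisfies
\[
\Reg(D)\le(N+2L)^{3S}\log_2|\I|+4(T+1).
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:cert} and~\ref{lem:weights} give $\Reg(D)\le2T\delta D+4(T+1)+\kappa(\delta)^{2B}\log_2|\I|$. For the first bound, take $\delta=3D^{-1/(3S+1)}$ and use \eqref{eq:B} and \eqref{eq:kappa}. If this $\delta$ exceeds one, the bound follows from $\Reg(D)\le D$. For the second, take $\delta=0$ and use \eqref{eq:kappa0}.

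The number of certificates is polynomial in $D$. In a library problem, scores are computed by backward recursion, with one small linear program per site. In a convex problem, each $Q_x^{\theta^\pm,c'}(u)$ is the value of a convex program with $O(B)$ copies of the controls. If $\U_0$ is finite, line~3 is an enumeration. Otherwise every score is convex in $u$, and line~3 is one convex program of polynomial size.
\end{proof}

\begin{remark}
Exact optimization is unnecessary. It suffices to update with nonnegative underestimates of the scores accurate to $\epsilon$, and to solve line~3 to within $\epsilon\sum_iW_i$. Soundness is preserved, completeness loses $\epsilon$, and the total weight stays below $(1+2\epsilon)^D|\I|\le e^2|\I|$. The bounds keep their order.
\end{remark}

\begin{remark}
Suppose $\U_0$ is convex and $C_c-\frac\mu2\|u_0\|^2$ is jointly convex in all controls, for some $\mu>0$. Then $Q_x$ is $\mu$-strongly convex, and $\sum_d\|\hat u^d-u^{*,d}\|^2\le2\Reg(D)/\mu$. This is a multi-step counterpart of the convergence theorem of \citet{Singh}, with a rate and with unknown cost.
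\end{remark}

\begin{remark}\label{rem:exhaustive}
Without the efficiency requirement, the exponent need not depend on the tree. By \citet{Bronshtein}, the compact convex subsets of $\Delta^L$ have an $\epsilon$-net in Hausdorff distance of size $\exp(O_L(\epsilon^{-(L-2)/2}))$. Pair each member with each grid weight $c'$, let $Q'$ be the resulting value \eqref{eq:Q}, and use the score $[Q'_x(u)-\min Q'_x-2(T+1)\epsilon]_+$. By \eqref{eq:compare}, the pair nearest the truth is by itself sound and $4(T+1)\epsilon$-complete. Taking $\epsilon=D^{-2/L}$ in Lemma~\ref{lem:weights} gives regret $O(D^{1-2/L})$ for every fixed $T$ and $H$, whatever the costs and control sets.
\end{remark}

\section{Risk-sensitive IRL: Limits of Efficient Inference}

Algorithm~\ref{alg} treats each assignment of cells to sites as a separate object. It gains nothing from the expert's use of the same envelope at every site. We now show that, as far as the order of the exponent is concerned, no efficient learner can gain from it.

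\subsection{Storing Data in a Risk Envelope}

Let $J=\lfloor L/3\rfloor$, and let $e_j$ denote standard basis vectors. For $u\in\{0,1\}$ and $r,s\in[0,1]^J$, define
\begin{align*}
v^u(r)&=\frac1L\Big(\one+\sum_{i=1}^J\big[r_i(e_{3i-2}-e_{3i})+(-1)^ur_i(1-r_i)(e_{3i-1}-e_{3i})\big]\Big),\\
g^u(s)&=\sum_{i=1}^J\big[(2s_i-1)e_{3i-2}+(-1)^u(e_{3i-1}-\one/L)\big],\\
m&=\frac JL\one-\sum_{i=1}^Je_{3i-2},\qquad\qquad
\Psi(s)=\frac1L\sum_{i=1}^J(s_i^2+2s_i-1).
\end{align*}
Each $v^u(r)$ lies in $\Delta^L$. In particular, its coordinate $3i$ is at least $(1-r_i)^2/L$.

\begin{lemma}[Lookup and Averaging]\label{lem:memory}
Let $Z^0,Z^1\subset[0,1]^J$ be finite sets containing $\{0,1\}^J$, and let $\Pp$ be the convex hull of $v^0(Z^0)\cup v^1(Z^1)$. Then, with Euclidean distance,
\begin{equation}\label{eq:lookup}
\rho(g^u(s))=\Psi(s)-\dist(s,Z^u)^2/L .
\end{equation}
Moreover, $\rho(m+z)=\frac1L\sum_jz_j$ whenever $\max_jz_j-\min_jz_j\le1/2$.
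\end{lemma}
\begin{proof}
Direct computation gives
\[
L\,v^{u'}(r)^\top g^u(s)=\sum_i\big[(2s_i-1)(1+r_i)+(-1)^{u+u'}r_i(1-r_i)\big].
\]
For $u'=u$ this equals $L\Psi(s)-\|s-r\|^2$. For $u'\ne u$ it is convex in $r$, so its maximum over the cube is attained on $\{0,1\}^J$. There $v^0=v^1$, and \eqref{eq:lookup} follows.

Next, $\one^\top m=0$, and hence
\[
L\,v^u(r)^\top(m+z)=\sum_jz_j+\sum_ir_i\big[-1+z_{3i-2}-z_{3i}+(-1)^u(1-r_i)(z_{3i-1}-z_{3i})\big].
\]
Every bracket is nonpositive, so the maximum is attained at $r=0$.
\end{proof}

Put $b=Jk^{T-1}L^{T-2}$ and fix an integer $n\ge2$. A \emph{box} is a set $R=R_1\times\dots\times R_b\subseteq[n]^b$. Define
\[
h=\frac1{4\lceil(nb)^{1/J}\rceil},\qquad \Gamma=\frac{h^4}{64\,T\,L^{2T-1}} .
\]
The next lemma builds an expert who has a clear preference inside a box and follows an arbitrary prescribed policy outside it.

\begin{lemma}[Box Experts]\label{lem:box}
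There is a library problem with states $[n]^b$, first actions $\{0,1\}$, and a known rational cost, computable in time polynomial in $S$ and $\log n$, with the following property. Let $X\subseteq[n]^b$, let $f:X\to\{0,1\}$, and let $R$ be a box such that $f$ is constant on $R\cap X$. Then there is a polytopic envelope for which
\begin{enumerate}
\item $f(x)$ is the unique optimal action at every $x\in X$;
\item the other action has regret at least $\Gamma$ at every $x\in R\cap X$.
\end{enumerate}
The cost does not depend on $X$, $f$ or $R$.
\end{lemma}
\begin{proof}
\emph{The problem.} Call the branches $w_0=3i-2$, $i\in[J]$, \emph{live}. There are $b$ histories $(w_0,u_1,\dots,w_{T-2},u_{T-1})$ that start with a live branch. Index them by $j\in[b]$. Give the $nb$ pairs $(j,\xi)\in[b]\times[n]$ distinct addresses
\[
p(j,\xi)\in\{\tfrac12+h,\ \tfrac12+3h,\ \dots,\ 1-h\}^J .
\]
Let $\eta=h^2/(2L^{T-1})$. Give each state a distinct tag $\tau(x)\in(0,\eta/2]$, namely its lexicographic rank times $\eta/(2n^b)$.

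Under first action $u$, the stage-$0$ cost vector, indexed by $w_0$, is $g^u(\frac18\one+\tau(x)e_1)$. Branches that are not live incur no further cost. In a live branch, the cost vector at stages $1,\dots,T-2$ is $m$. At the last stage, after history $j$, it is
\[
g^0(p(j,x_j))-\Psi(p(j,x_j))\one .
\]
Each stage cost is at most $2$ in absolute value. We rescale to $[0,1]$ at the end.

\emph{The envelope.} Apply Lemma~\ref{lem:memory} with
\begin{equation}\label{eq:Z}
\begin{aligned}
Z^0&=\{0,1\}^J\cup Y^0\cup\{p(j,\xi)+he_1:\text{all }j,\xi\}\cup\{p(j,\xi):\xi\in R_j\},\\
Z^1&=\{0,1\}^J\cup Y^1,
\end{aligned}
\end{equation}
where the finite sets $Y^0,Y^1\subset[\frac1{16},\frac14]^J$ are chosen below. Whatever these sets are, $\dist(p(j,\xi),Z^0)$ is $0$ if $\xi\in R_j$ and is $h$ otherwise. So the last-stage risk after history $j$ is $0$ if $x_j\in R_j$ and is $-h^2/L$ otherwise.

\emph{The hidden stages.} Let $z_i(x)$ be the cost-to-go in the $i$-th live branch. By Lemma~\ref{lem:memory}, it is obtained from the last-stage risks by $T-1$ layers of minima and $T-2$ layers of uniform averages. Thus $z_i(x)$ lies in $[-h^2/L,0]$ and is a multiple of $2\eta$. It is negative as soon as one last-stage risk in that branch is negative. Hence $z(x)=0$ if and only if $x\in R$. The vector $z(x)$ does not depend on $Y^0$ or $Y^1$.

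\emph{The first stage.} Put $s(x)=\frac18\one+\tau(x)e_1+\frac12z(x)$, which lies in $[\frac1{16},\frac14]^J$. Adding the costs-to-go to the stage-$0$ vector gives $g^u(s(x))$. Therefore
\[
Q_x(u)=\Psi(s(x))-\dist(s(x),Z^u)^2/L .
\]
The map $s$ is injective, since its first coordinate modulo $\eta$ determines the tag. Also, $\|s(x)-s(x')\|\ge\eta/2$ when $x\in R$ and $x'\notin R$. Now choose
\[
Y^u=\{s(x):x\in X,\ f(x)\ne u\}.
\]
For $x\in X$, the distance in the formula for $Q_x(u)$ is zero when $u\ne f(x)$ and positive when $u=f(x)$. This proves the first claim.

If $x\in R\cap X$, all points of $Y^{f(x)}$ come from states outside $R$. The other points of $Z^{f(x)}$ are at distance at least $1/16$ from $s(x)$. So the two actions differ in value by at least $\eta^2/(4L)$. Replacing the total cost $C$ by $\frac12+C/(4T)$ puts it in $[0,1]$ and turns this bound into $\Gamma$.
\end{proof}

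\begin{lemma}[From Regret to Prediction]\label{lem:predict}
Suppose a learner has expected regret at most $r$ against every expert in the problem of Lemma~\ref{lem:box}. Let $X$ be covered by $M$ boxes, with $f:X\to\{0,1\}$ constant on the part of $X$ in each. Feed the learner any states $x^1,\dots,x^D\in X$ with demonstrations $f(x^d)$. Then the expected number of rounds with $\hat u^d\ne f(x^d)$ is at most $Mr/\Gamma$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:box} gives one expert per box. All of them produce the given demonstrations, so the regret bound applies to each of them on this same run. The expected number of errors inside each box is therefore at most $r/\Gamma$. Sum over the boxes.
\end{proof}

\subsection{The Optimal Exponent}

Known hardness results for learners with unrestricted hypotheses rest on cryptographic or average-case assumptions. We use the generator of \citet{Goldreich}.

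\begin{assumption}[Local Pseudorandom Generators]\label{ass}
There are $\alpha>0$ and $b_0$ such that for every $b\ge b_0$ some predicate $\chi:\{0,1\}^b\to\{0,1\}$ has the following property. Draw $y\in\{0,1\}^n$ uniformly. Draw $D=\lceil n^{\alpha b}\rceil$ independent uniform tuples $x\in[n]^b$ with distinct entries, and label each by $\chi(y_{x_1},\dots,y_{x_b})$. No randomized polynomial-time algorithm, given the tuples, distinguishes these labels from independent fair bits with advantage above $1/3$ for all large $n$.
\end{assumption}

\citet{Applebaum} conjecture that an XOR-MAJ predicate with about $41s$ inputs is secure for $n^s$ outputs. This implies Assumption~\ref{ass}; see \citet[Section~2.2]{Daniely} for the statement and supporting evidence. We do not need any particular predicate.

\begin{theorem}[Optimal Exponent]\label{thm:main}
Under Assumption~\ref{ass} there is an absolute constant $K$ such that, for all $L\ge3$, $T\ge2$, $k\ge1$ and $H\ge1$, both library problems and convex problems satisfy
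\[
\frac1{3S+1}\ \le\ \gamma^*\ \le\ \frac KS .
\]
The first inequality is unconditional. The second holds even with a known cost, two first actions, i.i.d.\ states, and a unique optimal action in every demonstration.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:upper}. For the second, a library problem with $k=1$ is also a convex problem, so it suffices to treat libraries. Since $b\ge J\ge L/5$, we have $b^2\ge bJ\ge S/25$. If $b<b_0$, then $\gamma^*\le1\le25b_0^2/S$.

Now let $b\ge b_0$, and suppose an efficient learner has regret $O(D^{1-\gamma})$ with $\gamma>4/(\alpha bJ)$. Given the labelled tuples of Assumption~\ref{ass}, present them as demonstrations in the problem of Lemma~\ref{lem:box}. If the learner exceeds its time bound or fails to answer, record the answer $0$. Accept if it mispredicts at most $D/4$ labels. This test takes time polynomial in $n$.

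Suppose the labels are $f(x)=\chi(y_{x_1},\dots,y_{x_b})$. For each $\omega\in\{0,1\}^b$, the function $f$ is constant on the box $\prod_j\{\xi:y_\xi=\omega_j\}$. These $2^b$ boxes cover $[n]^b$. As $n\to\infty$ we have $\Gamma=\Omega(n^{-4/J})$. By Lemma~\ref{lem:predict}, the expected fraction of errors is
\[
O\big(2^bD^{-\gamma}/\Gamma\big)=O\big(n^{4/J-\alpha b\gamma}\big)=o(1).
\]
So the test accepts with probability $1-o(1)$. If the labels are fair bits, the number of errors is binomial with parameters $D$ and $1/2$, and the test accepts with probability $o(1)$. This contradicts Assumption~\ref{ass}. Hence $\gamma^*\le4/(\alpha bJ)\le100/(\alpha S)$, and we may take $K=\max\{100/\alpha,\,25b_0^2\}$.
\end{proof}

Thus an efficient learner needs $\varepsilon^{-\Theta(k^{T-1}L^T)}$ demonstrations to reach average regret $\varepsilon$. By Remark~\ref{rem:exhaustive}, $O(\varepsilon^{-L/2})$ demonstrations already contain enough information.

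\begin{remark}
The polytopic bound of Theorem~\ref{thm:upper} also has the right form. Set all tags to zero in Lemma~\ref{lem:box}. Then $s$ takes at most $(L^{T-2}+1)^J$ values, so the envelope has $N=O(n)$ vertices. The action $f(x)$ remains optimal, although it may be tied outside $R$. For $b\ge b_0$, the same test shows that an efficient learner with regret $O(N^\lambda\log D)$ must have $\lambda\ge\alpha b-4\ge\alpha S/(5L)-4$.
\end{remark}

\subsection{Non-Convex Hidden Stages}

In a convex problem, the exponent does not depend on the dimension of the hidden controls. Without convexity, a single scalar hidden control can destroy every polynomial rate. In the next two theorems $L=3$, $T=2$, $\U_0=\{0,1\}$, and the cost is known and described by $\mathrm{poly}(k)$ bits. Call a learner \emph{scalable} if it runs in time $\mathrm{poly}(k,D)$ and has expected regret at most $\mathrm{poly}(k)\,D^{1-\gamma}$ for some $\gamma>0$ independent of $k$. Both proofs are in Appendix~\ref{app}.

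\begin{theorem}[Non-Convex Hidden Stage]\label{thm:dnf}
If a scalable learner exists for library problems, then DNF formulas are PAC learnable in polynomial time under every distribution. The same holds if the hidden control ranges over an interval, on which the costs are $C^2$ piecewise polynomials with $O(k)$ pieces and second derivatives bounded by an absolute constant.
\end{theorem}

Assumption~\ref{ass} rules out polynomial-time PAC learning of DNF formulas \citep[Theorem~3.1]{Daniely}. Yet exhaustive search has regret $O(D^{1/3})$ on all these problems, uniformly in $k$.

The box experts have very small preferences outside their boxes, and a noisy expert would not reveal such preferences. One might therefore hope that noise removes the obstacle. In the likelihood model of \citet{Singh}, the expert uses the soft value
\[
\tilde Q_x(u_0)=\rho_{w_0}\Big(-\log\sum_{u_1}\exp(-\rho_{w_1}C)\Big)
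\]
and plays $u_0$ with probability proportional to $\exp(-\beta\tilde Q_x(u_0))$. For this model we measure regret with $\tilde Q$ and allow costs in $[-4,4]$.

\begin{theorem}[Boltzmann Experts]\label{thm:lpn}
Fix $\beta>0$. Suppose a scalable learner exists for Boltzmann experts in library problems, even just for envelopes with $O(k)$ vertices. Then a polynomial-time algorithm distinguishes uniformly random labels from parities of uniform $k$-bit strings with noise rate $1/4$.
\end{theorem}

Such an algorithm would break learning parity with noise \citep{Blum}. The obstacle is thus present in the likelihood model itself, whichever method is used to fit it.

\section{Discussion and Conclusions}

We have shown that a general coherent risk measure and an unknown cost can be learned in polynomial time from the first actions of a multi-step expert, in the sense of matching the expert's risk. Under Assumption~\ref{ass}, the best exponent is inversely proportional to the size of the hidden tree, where a convex stage counts as one choice. The results separate two causes of the difficulty met by \citet{Singh}. Nesting of the risk measure slows learning exponentially in the look-ahead, even when there are no hidden choices. General non-convex hidden choices remove polynomial rates altogether.

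Algorithm~\ref{alg} maintains $D^{O(H+LS)}$ weights, so it settles a question of complexity and is not a practical method as written. The lower bounds are conditional and worst-case, and they use a discrete first action. They also concern passive observation of first actions. It remains open how much can be gained by letting the learner choose the disturbances, or by asking the expert what it would have done in a branch that did not occur.

\appendix
\section{Proofs for Non-Convex Hidden Stages}\label{app}

Throughout, $L=3$ and $T=2$, so $J=1$ and $b=k$. We take $n=2$ and write the alphabet as $\{0,1\}$. Then $h=1/(8k)$ and $\Gamma=\Omega(k^{-4})$.

\subsection{Proof of Theorem~\ref{thm:dnf}}

\emph{Comparing two examples.} Let $\varphi$ be a DNF formula with $M$ terms on $k/2$ variables. View a state as a pair $x=(x^{(0)},x^{(1)})$ of assignments. Let $X$ be the set of pairs in which exactly one assignment satisfies $\varphi$, and let $f(x)$ be the index of that assignment. For each term and each $u\in\{0,1\}$, the states in which $x^{(u)}$ satisfies the term form a box. On the part of $X$ in this box, $f=u$. These $2M$ boxes cover $X$. By Lemma~\ref{lem:predict}, for some $D=\mathrm{poly}(k,M)$, a scalable learner mispredicts $f$ on an expected fraction at most $1/10$ of any sequence in $X$.

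\emph{Classifying one example.} Fix a distribution on assignments. If either label has probability below $1/3$, a constant hypothesis has accuracy at least $2/3$. Otherwise we can efficiently sample from the conditional distributions $\mu^+$ and $\mu^-$ of positive and negative examples.

Choose $d\in[D]$ uniformly. Train the learner on $d-1$ independent pairs, each consisting of one draw from $\mu^+$ and one from $\mu^-$ in random order. Draw a reference assignment from $(\mu^++\mu^-)/2$ and a fair bit $u$, and fix the learner's remaining random bits. Define a hypothesis as follows. Put the input in slot $u$ and the reference in the other slot, and output ``positive'' exactly when the learner proposes $u$.

Condition on the label of a random input. With probability $1/2$ the reference has the opposite label. The pair then has the training distribution, and the hypothesis is correct with probability at least $9/10$. Otherwise the two assignments are identically distributed, so the pair is independent of $u$ and the hypothesis is correct with probability $1/2$. The expected accuracy is thus at least $0.7$. It follows that the accuracy is at least $0.6$ with probability at least $1/4$.

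Repeat the construction and select among the results and the two constant hypotheses on fresh data. This gives a polynomial-time weak learner under every distribution. Distribution-free weak learnability implies PAC learnability \citep{Schapire}, which proves the first statement.

\emph{A smooth scalar control.} In Lemma~\ref{lem:box}, let $u_1$ range over $[\frac12+h,1]$. Replace the last-stage cost vector in the live branch by
\[
g^0(u_1)-\Psi(u_1)\one+\frac{h^2}3\Big(1-\sum_{j=1}^k\psi\Big(\frac{u_1-p(j,x_j)}h\Big)\Big)\one,
\qquad \psi(t)=[1-t^2]_+^3 .
\]
The bumps do not overlap, so the added term is nonnegative. The cost is $C^2$, has $O(k)$ polynomial pieces, and has a bounded second derivative. By \eqref{eq:lookup}, its risk equals the added term minus $\dist(u_1,Z^0)^2/3$.

The set $Z^0$ contains $\frac12+2h,\frac12+4h,\dots,1$, so this distance is at most $h$. The risk is therefore at least $-h^2/3$, with equality at $p(j,x_j)$ whenever $x_j\notin R_j$.

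Now suppose $x\in R$. Outside the bumps the risk is nonnegative. At $u_1=p(j,x_j)+ht$ with $|t|\le1$, the distance is at most $h|t|$, and $1-\psi(t)\ge t^2$. So the risk is again nonnegative, and it vanishes at $t=0$. In both cases the cost-to-go $z(x)$ is the same as in the library problem, and the rest of the argument is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:lpn}}

Use the problem of Lemma~\ref{lem:box} with zero tags and without the final rescaling. Given a secret $y\in\{0,1\}^k$, take $R_j=\{0,1\}$ if $y_j=0$ and $R_j=\{0\}$ otherwise. Define the envelope by \eqref{eq:Z}. The last-stage risk of hidden control $j$ in the live branch is then $-h^2x_jy_j/3$.

Put $\omega=\sum_jx_jy_j$ and $\zeta=e^{h^2/3}-1$. The soft cost-to-go is $-\log(k+\zeta\omega)$ in the live branch and $-\log k$ in the others. By \eqref{eq:lookup},
\[
\tilde Q_x(u)=\Psi(s_\omega)-\tfrac13\dist(s_\omega,Z^u)^2-\log k,
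\qquad s_\omega=\tfrac18-\tfrac12\log(1+\zeta\omega/k).
\]
The points $s_0,\dots,s_k$ lie in $[\frac1{16},\frac18]$. Consecutive points differ by at least $\zeta/(2k(1+\zeta))\ge2\delta$, where $\delta=h^2/(24k)$. Choose
\[
Y^u=\{s_\omega:\omega\not\equiv u\bmod2\}\cup\{s_\omega+\delta:\omega\equiv u\bmod2\},
\qquad \omega\in\{0,\dots,k\}.
\]
The envelope has $O(k)$ vertices. The distance from $s_\omega$ to $Z^u$ is $\delta$ if $u\equiv\omega$, and is zero otherwise. So at every state the parity $\omega\bmod2$ is the better action, by exactly $\delta^2/3$. The expert plays it with probability $1/(1+e^{-\beta\delta^2/3})$, which is below $3/4$ for large $k$.

Given parity samples with noise rate $1/4$, we can therefore simulate the expert by flipping each label again, independently, with a probability that does not depend on $x$ or $y$. Computing this probability to $k$ bits changes the law of polynomially many samples negligibly.

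Since $\delta^{-1}=\mathrm{poly}(k)$, there is $D=\mathrm{poly}(k)$ for which a scalable learner mispredicts the noiseless parity on an expected fraction $o(1)$ of the rounds. Each prediction is made before the corresponding label is seen. The predictions thus agree with a fraction $3/4\pm o(1)$ of the original labels, with probability $1-o(1)$. If the original labels are uniformly random, the agreement is $1/2\pm o(1)$, where we enforce the learner's time bound as in Theorem~\ref{thm:main}. Comparing the agreement with $5/8$ distinguishes the two cases. \qed

\end{document}
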